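# Depth-Optimal Gradual Verification of Unfolding Expressions & Pure Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding expressions and pure functions let a specification in implicit dynamic frames inspect a data structure whose ownership is hidden in a predicate. Torek et al. recently formalized both constructs for a gradual verifier and gave progress and preservation theorems. Their rules assume that functions are correct, and are incomplete. In this paper, we give a new verifier for every recursion cutoff $k$. We prove progress and preservation, for a run-time semantics that tests function contracts, without assuming that functions terminate, are framed, or meet their postconditions. We also prove a converse. The verifier leaves an obligation unproved exactly when it fails in some modular run, under some definitions that agree with the given ones to depth $k$ on that run. These definitions may name objects by literals. The verifier is effective because, over linear arithmetic, quantifier-free satisfiability for unknown definitions of this kind is NP-complete. Their theory consists of framing and a sequentiality law, and it cannot be axiomatized by quantifier-free laws with a bounded number of applications.

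## 1 Introduction

In implicit dynamic frames (IDF) [18], a specification states which heap cells a method owns and, separately, what those cells contain. Ownership of a recursive data structure is packaged in a predicate, and two constructs let a specification look inside the package. An *unfolding expression* $\mathtt{unfolding}\ p(\bar e)\ \mathtt{in}\ e$ evaluates $e$ with access to the cells of $p(\bar e)$. A *pure function* is a named, possibly recursive expression with a contract. Both are standard in Viper [12]. Figure 1 shows their usual combination. To verify `reset`, one must see that a write inside the list does not change its length.

```
predicate list(Node x) =
  if x == null then true
  else acc(x.val) * acc(x.next) * list(x.next)

function int len(Node x) requires list(x) ensures result >= 0
{ if x == null then 0 else unfolding list(x) in 1 + len(x.next) }

method int reset(Node x)
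  requires list(x) * x != null
  ensures  list(x) * result == len(x)
{ result = len(x); x.val = 0 }
```

*Figure 1. A predicate, a pure function, and a client of both.*

*Gradual verification* [2] allows specifications to be partial. The imprecise formula $?*\phi$ promises $\phi$ and leaves the rest unsaid. Obligations that cannot be proved in its presence become run-time checks. Wise et al. [24] carried this idea over to IDF, DiVincenzo et al. [7] implemented it by symbolic execution, and Zimmerman et al. [25] proved that design sound. Torek et al. [23] then added unfolding expressions and pure functions. Their main result, stated as progress and preservation, is that a program can get stuck only where a generated check fails.

That result leaves two gaps. First, it assumes that function bodies are framed and satisfy their postconditions, and it tacitly needs termination (Section 2.2). Second, it does not say whether the reported obligations are necessary. The rules stop at the first recursive occurrence of a definition, and the authors list the resulting incompleteness as a limitation. Some incompleteness is unavoidable, since pure functions can simulate counter machines. We therefore ask how much can be proved from $k$ levels of the definitions. Our contributions are these:

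- **Soundness without assumptions on functions.** For each cutoff $k$ we define a verifier and prove progress and preservation (Theorems 1 and 2). Termination, framing and postconditions are proof obligations, which are either discharged or reported.
- **Optimality.** An obligation is reported if and only if it fails in a modular run under definitions that agree with the given ones to depth $k$ (Theorem 3). For non-recursive definitions and large enough $k$, the given definitions suffice (Corollary 4).
- **Decidability.** We characterize the finite behaviors of unknown predicates and pure functions, and show that the verifier's entailment problem is coNP-complete (Theorem 5). No axioms of bounded size, such as frame axioms, capture this theory (Theorem 6).

These results concern a new verifier, and we make no claim about the Gradual Viper implementation. The language is that of [23], which is sequential and has linear arithmetic, extended with conditional expressions and literals for locations. The literals are used in the definitions that serve as counterexamples. Section 3.1 lists our changes to the run-time semantics. Proofs are in Appendix B.

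## 2 Static Semantics

### 2.1 Ownership & Predicates

The grammar is in Appendix A. A *cell* $\ell.f$ pairs a non-null location with a field of its struct. A *heap* is a finite, well-typed partial map from cells to values. It holds only owned cells, so its domain serves as the permission set. We use the following notation:

- $h\subseteq h'$ is inclusion of maps, and $h\mathbin{\#}h'$ is disjointness of domains.
- $h\cup h'$ is union, where $h$ wins on common cells. The heap $h\setminus h'$ is $h$ without the cells of $h'$.
- $\ell.f\in h$ says that the cell is present. The lookup $h(\ell.f)$ gives a default value if it is absent.
- $[\ell.f\mapsto v]$ is a singleton heap, or $\emptyset$ if $\ell$ is null.

A *library* $L$ gives a definition to each predicate and function name $d$. An *interpretation* $I$ gives each name a partial map $I_d(h,\bar v)=(v,F)$. Here $v$ is the result and the heap $F$ is the *footprint*. Predicates have a dummy result $\bullet$. We call $(d,h,\bar v)$ a *query* and $(v,F)$ its *answer*.

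Figure 2 evaluates a *phrase*, meaning an expression or a formula, under $I$ in a heap $h$ and environment $\rho$. Evaluation fails at the first unmet requirement. Otherwise it returns a value and a footprint. The footprint is the union of the footprints of the evaluated subphrases and the last column. The value of a formula is the heap that it owns, and a predicate instance owns everything its body reads.

| Phrase | Evaluates, in order | Then requires | Value | Also reads |
|---|---|---|---|---|
| literal $l$, variable $x$ | | | $l$, $\rho(x)$ | |
| $op(\bar e)$ | $\bar e$ to $\bar v$ | | $op(\bar v)$ | |
| $e.f$ | $e$ to $\ell$ | $\ell.f\in h$ | $h(\ell.f)$ | $[\ell.f\mapsto h(\ell.f)]$ |
| $g(\bar e)$ | $\bar e$ to $\bar v$ | $I_g(h,\bar v)$ is defined, say $(v,F)$ | $v$ | $F$ |
| unfolding $p(\bar e)$ in $e$ | $p(\bar e)$; $e$ to $v$ | | $v$ | |
| if $e$ then $X_1$ else $X_2$ | $e$; the selected $X_i$ to $v$ | | $v$ | |
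| formula $e$ | $e$ to $b$ | $b$ | $\emptyset$ | |
| $\mathtt{acc}(e.f)$ | $e$ to $\ell$ | $\ell.f\in h$ | $[\ell.f\mapsto h(\ell.f)]$ | the same heap |
| $p(\bar e)$ | $\bar e$ to $\bar v$ | $I_p(h,\bar v)$ is defined, say $(\bullet,F)$ | $F$ | $F$ |
| $\phi_1*\phi_2$ | $\phi_1$ to $O_1$; $\phi_2$ to $O_2$ | $O_1\mathbin{\#}O_2$ | $O_1\cup O_2$ | |
| $?*\phi$ | $\phi$ to $O$ | | $O$ | |

*Figure 2. Evaluation, framing and assertion in one judgement.*

The *expansion* of a query $(d,h,\bar v)$ by $L$ evaluates the definition of $d$ in $h$, with the parameters bound to $\bar v$. For a predicate it evaluates the body and returns $\bullet$. For a function it evaluates the precondition, then the body, and then the postcondition as a formula, with `result` bound to the value of the body. It returns that value. In both cases the footprint is the union of the footprints obtained.

Expansion under $I$ defines a new interpretation $L[I]$. The meaning $[\![L]\!]$ of the library is the least fixed point of $I\mapsto L[I]$. Thus an application has no answer if it diverges, reads an unowned cell, or violates its contract.

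Fix a name and its arguments. A *table* is a set of entries $(h,r)$, where $r$ is an answer or $\bot$ for "undefined".

**Definition 1.** A table is *sequential* if the following hold.

- **(S1)** For every entry $(h,(v,F))$, we have $F\subseteq h$.
- **(S2)** If $(h,(v,F))$ and $(h',r')$ are entries and $F\subseteq h'$, then $r'=(v,F)$.
- **(S3)** If finitely many answers $(v_i,F_i)$ in the table are not all equal, then some cell belongs to every $F_i$ and does not have the same value in all of them.

A partial map on heaps is sequential if its full table is. Lemma 1 shows that every $[\![L]\!]_d(\cdot,\bar v)$ is sequential. Law (S2) is the familiar frame property. Law (S3) expresses that runs of one deterministic program can part ways only at a cell that they all read.

### 2.2 Limitations of Existing Rules

Three small programs explain why we change the rules of [23]. The first is correct but is rejected:

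```
predicate cell(S x) = acc(x.f)
method int get(S x) requires cell(x)
  ensures cell(x) * result == (unfolding cell(x) in x.f)
{ result = unfolding cell(x) in x.f }
```

Each unfolding produces a fresh symbol for `x.f`, and nothing relates the two symbols. Raising the cutoff does not help.

For the second, let `g()` have the contract `requires true ensures true` and the body `g()`. This function is well-formed in the sense of [23], and `x = g()` generates no check. Yet the assignment cannot step, because the evaluation has no finite derivation.

The third involves no recursion:

```
predicate p(int n) = true
method int m(S z) requires p(0) * p(1) ensures true
{ result = unfolding p(0) in unfolding p(1) in z.f }
```

Rule SEvalUnfoldingPrecise evaluates the inner expression with `p` marked as visited. (The worked example in [23] clears the mark, but the rule does not.) Rule SEvalUnfoldingImplicitPrecise then returns a fresh symbol without examining `z.f`, so no check is generated. When `m` is called on an allocated object, it owns no cell, and the framing premise of the assignment fails. The last two programs show that the progress and preservation theorems of [23] cannot all hold for the rules as printed.

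### 2.3 Representation

We represent the symbolic heap by one term. *Terms* are built from variables, literals, the operators of the language, a conditional $\mathsf{ite}$, the empty heap, and the heap notation of Section 2.1. Equality of heaps abbreviates two inclusions. Terms share common subterms.

An *application* $a=d(\eta,\bar t)$ consists of a name, a heap term and argument terms. It provides three more terms, $\mathsf{ok}(a)$, $\mathsf{val}(a)$ and $\mathsf{fp}(a)$. A Boolean term is a *constraint*.

A *model* $M=(L',V)$ consists of a valuation $V$ of the variables and **any** library $L'$ with the same names and types as the program's library $L$. If $[\![L']\!]_d(M(\eta),M(\bar t))=(v,F)$, the three terms denote true, $v$ and $F$. Otherwise they denote false, the default value and $\emptyset$. We write $b\models b'$ if every model of $b$ satisfies $b'$. Entailment therefore knows nothing about $L$ unless its hypotheses say it.

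A predicate chunk of [23] corresponds to a constraint $\mathsf{ok}(p(\eta,\bar t))$, and the footprint term is its snapshot. Optimistic assumptions are also constraints, so we need no second heap.

### 2.4 Static Semantics for Unfolding Expressions

Let $\gamma$ map program variables to terms. The judgement
$$\eta,\gamma\vdash X\Downarrow t;\,F;\,\Omega$$
reads Figure 2 with terms in place of values. Its component $\Omega$ is a list of *obligations* $(b_i,o_i)$, one for each occurrence of a requirement in $X$. The constraint $o_i$ states the requirement, and $b_i$ is its guard.

The lists of the subphrases are concatenated in order, and the phrase's own requirement is appended with guard true. A query becomes an application $a$, with requirement $\mathsf{ok}(a)$ and answer $(\mathsf{val}(a),\mathsf{fp}(a))$. For example,

$$\frac{\eta,\gamma\vdash\bar e\Downarrow\bar t;F;\Omega\qquad a=p(\eta,\bar t)\qquad \eta,\gamma\vdash e_0\Downarrow t_0;F_0;\Omega_0}{\eta,\gamma\vdash\mathtt{unfolding}\ p(\bar e)\ \mathtt{in}\ e_0\Downarrow t_0;\ F\cup\mathsf{fp}(a)\cup F_0;\ \Omega\cdot(\mathsf{true},\mathsf{ok}(a))\cdot\Omega_0}$$

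Only the conditional needs its own rule. Suppose its condition and branches give $t_j;F_j;\Omega_j$ for $j=0,1,2$. Its value is $\mathsf{ite}(t_0,t_1,t_2)$ and its footprint is $F_0\cup\mathsf{ite}(t_0,F_1,F_2)$. Its list is $\Omega_0\cdot\Omega_1\cdot\Omega_2$, with $t_0$ added to the guards of $\Omega_1$ and $\neg t_0$ to those of $\Omega_2$.

For a list $\Omega$, define
$$\chi_i=(b_i\Rightarrow o_i),\qquad \mathsf{holds}(\Omega)=\bigwedge_i\chi_i,\qquad \mathsf{reach}_i=b_i\wedge\bigwedge_{j<i}\chi_j .$$

Expanding an application $a$ symbolically by $L$ gives a value $t_a$, a footprint $F_a$ and a list $\Omega_a$. One level of its definition is expressed by
$$\mathsf{Def}(a)=\bigl(\mathsf{ok}(a)\Leftrightarrow\mathsf{holds}(\Omega_a)\bigr)\wedge\bigl(\mathsf{ok}(a)\Rightarrow\mathsf{val}(a)=t_a\wedge\mathsf{fp}(a)=F_a\bigr).$$

In `get`, the precondition supplies $\mathsf{ok}(\mathtt{cell}(\eta,x))$, and $\mathsf{Def}$ turns this into $x.f\in\eta$. Both unfolding expressions evaluate to $\eta(x.f)$, which proves the postcondition.

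### 2.5 Static Semantics for Pure Functions

The rule for a function application is another instance of the same scheme:

$$\frac{\eta,\gamma\vdash\bar e\Downarrow\bar t;F;\Omega\qquad a=g(\eta,\bar t)}{\eta,\gamma\vdash g(\bar e)\Downarrow\mathsf{val}(a);\ F\cup\mathsf{fp}(a);\ \Omega\cdot(\mathsf{true},\mathsf{ok}(a))}$$

The obligation $\mathsf{ok}(a)$ includes termination, so proving it for lists of unknown length needs induction. Call $g$ *total* if every query whose precondition succeeds under $[\![L]\!]$, with footprint $F$, has an answer with footprint $F$. Let $\Omega_a^{\rm pre}$ and $F_a^{\rm pre}$ be the parts of the expansion that come from the precondition. Totality at $a$ is the constraint
$$\mathsf{Tot}(a)=\bigl(\mathsf{holds}(\Omega^{\rm pre}_a)\Rightarrow\mathsf{ok}(a)\wedge\mathsf{fp}(a)=F_a^{\rm pre}\bigr).$$

Let $\mathsf{Cert}(a)$ be $\mathsf{Tot}(a)$ if the name in $a$ is a *certified* function, as defined next, and true otherwise. The knowledge available at cutoff $k$ is
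$$U_0(\Omega)=\mathsf{true},\qquad U_{k+1}(\Omega)=\bigwedge_{i\,:\,o_i=\mathsf{ok}(a)}\Bigl(\mathsf{reach}_i\Rightarrow\mathsf{Def}(a)\wedge\mathsf{Cert}(a)\wedge U_k(\Omega_a)\Bigr).$$

Functions are certified one group $G$ at a time, before any method is verified. Each function in $G$ has a *measure*, a linear integer term in its parameters, which is $0$ by default. Write $\mu_a$ for its instance at $a$. For applications of functions in $G$, let $a'\prec a$ be the constraint
$$F^{\rm pre}_{a'}\subsetneq F^{\rm pre}_a\ \vee\ \bigl(F^{\rm pre}_{a'}=F^{\rm pre}_a\wedge0\le\mu_{a'}<\mu_a\bigr).$$
Let $U^a_k$ be $U_k$ with $\mathsf{Cert}(a')$ taken to be $a'\prec a\Rightarrow\mathsf{Tot}(a')$ for such applications $a'$. The group is certified if, for each $g\in G$ and $a=g(\eta,\bar x)$ with fresh variables,
$$\mathsf{holds}(\Omega_a^{\rm pre})\wedge U_k^a(\Omega_a)\ \models\ \mathsf{holds}(\Omega_a)\wedge F_a=F_a^{\rm pre}.\tag{1}$$
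A function that is not certified can still be used. Its applications simply lack $\mathsf{Tot}$.

In Figure 1, let $n=\eta(x.\mathtt{next})$. The function `len` is certified at cutoff 1. For non-null $x$, $\mathsf{Def}(\mathtt{list}(\eta,x))$ shows that $\mathtt{list}(\eta,n)$ holds with a strictly smaller footprint. This gives $\mathsf{Tot}(\mathtt{len}(\eta,n))$, and $\mathsf{Def}(\mathtt{len}(\eta,n))$ shows that the recursive result is nonnegative.

The method `reset` verifies at cutoff 2. After the write the heap is $\eta'=[x.\mathtt{val}\mapsto0]\cup\eta$. By $\mathsf{Tot}$, the applications $\mathtt{len}(\eta,n)$ and $\mathtt{list}(\eta,n)$ have the same footprint. It avoids $x.\mathtt{val}$, so it is included in $\eta'$, and (S2) transfers both answers to $\eta'$. One level of $\mathsf{Def}$ at $x$, in each heap, finishes the proof.

## 3 Gradual Semantics

### 3.1 Dynamic Semantics

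Each method precondition, method postcondition and loop invariant is marked *closed* or *open*. The intended closed formulas are the completely precise ones of [23], but our results hold for any fixed marking. *Consuming* a marked formula in $h$ evaluates it and splits $h$ into a taken part $h^+$ and a remainder $h^-=h\setminus h^+$. The taken part is the footprint for a closed formula and all of $h$ for an open one. A heap *fits* a formula if consuming the formula succeeds and takes the whole heap.

A *frame* $\langle h,\rho,s,\psi\rangle$ has a heap, an environment, a remaining statement and a postcondition. A dynamic state is $\mathsf{final}$, or a running frame on top of a stack of suspended callers. The initial state has one frame, with the empty heap, the entry statement and postcondition true.

For a loop $W$ with body $s_W$, the run-time commands $\mathsf{head}(W,w)$ and $\mathsf{tail}(W,w)$ mark the two ends of an iteration. The heap $w$ is *withheld* from the body, and it counts as one of the heaps of its frame.

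The running frame first performs the *tests* in Figure 3, under $[\![L]\!]$. If they succeed, it takes the listed step. Below, $s$ is the rest of the statement, and execution continues with $s$ unless stated otherwise. At a call, contracts are evaluated with the parameters $\bar x$ bound to $\bar v$.

| First command | Tests | Step |
|---|---|---|
| $x=e$ | $e$ to $v$ | Set $x$ to $v$. |
| $x.f=e$ | $e$ to $v$; $\mathtt{acc}(x.f)$ | The heap becomes $[\rho(x).f\mapsto v]\cup h$. |
| assert $\tilde\phi$ | $\tilde\phi$ | Nothing changes. |
| if $e$ then $s_1$ else $s_2$ | $e$ | Continue with the selected $s_i;s$. |
| $x=\mathtt{alloc}(S)$ | none | Choose a non-null $\ell$ with no cell in any heap on the stack. Add its cells with default values, and set $x$ to $\ell$. |
| $y=m(\bar e)$ | $\bar e$ to $\bar v$; consume $\mathrm{pre}(m)$ | Suspend with heap $h^-$. Push $\langle h^+,[\bar x\mapsto\bar v],\mathrm{body}(m),\mathrm{post}(m)\rangle$. |
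| loop $W$ | consume the invariant | Continue with heap $h^+$ and $\mathsf{head}(W,h^-);s$. |
| $\mathsf{head}(W,w)$ | the loop condition, in $h\cup w$ | If true, continue with $s_W;\mathsf{tail}(W,w);s$. If false, continue with heap $h\cup w$ and $s$. |
| $\mathsf{tail}(W,w)$ | consume the invariant | Continue with heap $h^+$ and $\mathsf{head}(W,w);s$. |
| none | consume $\psi$ | Pop. The caller adds $h^+$ to its heap and sets $y$ to $\rho(\mathtt{result})$. With no caller, go to $\mathsf{final}$. |

*Figure 3. Run-time steps.*

This semantics follows [23], with four changes:

- A function application frames its body and tests its postcondition, where [23] assumes both.
- The commands `fold` and `unfold` assert their predicate instance, and they are optional.
- An open formula takes the whole heap, which corresponds to an empty exclusion frame.
- Allocation may return any unowned object, which includes every fresh one.

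A verifier treats calls and loops through their specifications. A *modular run* under a library $L'$ describes this view. It involves one frame, and it evaluates phrases under $[\![L']\!]$. It starts from the initial frame, or from $\langle h',[\bar x\mapsto\bar v],\mathrm{body}(m),\mathrm{post}(m)\rangle$ for any $m$, any $\bar v$, and any $h'$ that fits $\mathrm{pre}(m)$.

A modular run performs the same tests and steps, with the following exceptions. Here a heap is *new* if it is disjoint from $h^-$ and from all heaps withheld in $s$.

- Allocation need only avoid the heaps of the frame.
- A call chooses a result $v$ and a new heap $h'$ that fits $\mathrm{post}(m)$ with that result. It sets $y$ to $v$ and continues with heap $h'\cup h^-$.
- A loop $W$ chooses values for the variables assigned in $W$, and then a new heap $h'$ that fits the invariant. It continues with heap $h'$ and $\mathsf{head}(W,h^-);s$.
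- At $\mathsf{tail}$ and at the empty statement, the run ends after its tests.

### 3.2 Symbolic Execution

Fix a cutoff $k$ and the certified functions. A *verification state* $\Sigma$ is a frame with terms in place of values and heaps, together with a path condition $\pi$. Evaluating its tests symbolically gives a list $\Omega$. The *residual obligations* are
$$\mathcal R(\Sigma)=\Bigl\{\,i\ :\ \pi\wedge U_k(\Omega)\wedge\bigwedge_{j<i}\chi_j\ \not\models\ \chi_i\Bigr\}.\tag{2}$$

The successors of $\Sigma$ are the modular steps, read symbolically with a fresh variable for each choice. There are two successors at `if` and at $\mathsf{head}$. The path condition of a successor is the conjunction of $\pi$, $\mathsf{holds}(\Omega)$, $U_k(\Omega)$, the branch condition if there is one, and the conditions on the choices.

Non-nullness and disjointness of choices are already constraints. The condition that $\eta'$ fits a formula is our version of *produce*. Let the formula evaluate in $\eta'$ to footprint $F'$ and list $\Omega'$. We add $\mathsf{holds}(\Omega')\wedge U_k(\Omega')$, and also $\eta'=F'$ if the formula is closed.

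The roots are the starting frames of modular runs, read in the same way from the path condition true. The resulting *verification forest* is finite (Lemma 7).

A state is *imprecise* if a phrase evaluated on its path, including its own tests, contains `?` or depends on a definition that does. A residual obligation becomes a run-time check in an imprecise state and a static error in a precise one. The program is *accepted* if it has no static error.

Consider the example `add(x, y)` of [23], which reads `x.val` under the precondition `? * acc(y.val)`. It is not total. If the caller is known to own both cells, however, $\mathsf{Def}$ proves $\mathsf{ok}$ at cutoff 1 and no check remains.

### 3.3 Correspondence

Write $M(\Sigma)$ for the frame obtained by evaluating the terms of $\Sigma$ in $M$. A dynamic state $\Gamma$ is *validated* by $\Sigma$ and $V$ if the following hold for $M=(L,V)$:

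- $\Sigma$ is in the verification forest;
- $M$ satisfies the path condition of $\Sigma$;
- $M(\Sigma)$ is the running frame of $\Gamma$.

## 4 Soundness

The following theorems hold for every program that is well-formed in the syntactic sense of Appendix A, and for every $k\ge0$. They do not require the program to be accepted.

**Theorem 1 (Progress).** *Let $\Gamma$ be validated by $\Sigma$ and $V$. Then $\Gamma$ can take a step if and only if $(L,V)$ satisfies $\chi_i$ for all $i\in\mathcal R(\Sigma)$. If it cannot, the requirement at which its tests fail belongs to $\mathcal R(\Sigma)$.*

**Theorem 2 (Preservation).** *The initial state, and every state other than $\mathsf{final}$ reachable from it, is validated by some $\Sigma$ and $V$.*

Each verification state has exactly one residual set, so Theorem 1 plays the role of both progress theorems of [23]. The valuation is not needed at run time: by Lemma 4, a check tests one requirement of Figure 2 in the current frame. A check of a divergent application does not return, so execution never continues under a false assumption.

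Evaluation is structurally recursive and never calls produce or consume. The proof therefore avoids the mutual induction among these operations in [23]. Recursion through definitions is handled in the fixed point and in Lemma 6.

## 5 Optimality

We first say what it means for another library to agree with $L$ to depth $k$.

**Definition 2.** Every query is *$0$-faithful* for $L'$. A query is *$(k+1)$-faithful* for $L'$ if the following hold.

1. Its answer in $[\![L']\!]$ is the answer of its expansion by $L$ under $[\![L']\!]$, or both are undefined.
2. If it names a certified function whose precondition in $L$ succeeds under $[\![L']\!]$ with footprint $F$, then it has an answer in $[\![L']\!]$ with footprint $F$.
3. Every query made by the expansion in (1) is $k$-faithful for $L'$.

A *$k$-counterexample* to obligation $i$ of $\Sigma$ is a library $L'$ with a modular run under $L'$ that follows the path to $\Sigma$ and whose last tests fail at requirement $i$. Every query made in the run must be $k$-faithful. This includes the queries made in fitting heaps and in the last tests.

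**Theorem 3 (Optimality).** *For every state $\Sigma$ of the verification forest, $i\in\mathcal R(\Sigma)$ if and only if obligation $i$ has a $k$-counterexample. In that case $L'$ can be chosen* flat*: no definition mentions a predicate or function, and every function is total. The library $L'$ may use location literals.*

Hence any modular analysis whose conclusions stay valid on $k$-faithful runs must report every obligation that ours reports.

**Corollary 4.** *Fix the certified functions.*

1. *Raising $k$ can only remove residual obligations from each path.*
2. *A program without `?` is accepted if and only if it has no $k$-counterexample. It then has no run-time checks and never gets stuck.*
3. *Suppose every chain of definitions in $L$, each mentioning the next, has at most $k$ members. Then an obligation is residual if and only if it fails in a modular run along its path under $L$ itself.*

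No terminating verifier has property (3) for all libraries. The obligation of `x = g()` fails exactly when `g()` has no answer, and `g` can simulate a counter machine.

It remains to decide the entailments in (1) and (2), which quantify over all libraries. An *assignment* for a constraint gives each subterm a value and each application an answer or $\bot$, in accordance with the meanings of the symbols. For a name $d$ and values $\bar v$, it determines a table. The entries are the heap and the answer of each application of $d$ whose arguments have values $\bar v$.

**Theorem 5 (Decidability).** *Let libraries range over the language of Appendix A, including location literals. An assignment is induced by a model if and only if all its tables are sequential, and then it is induced by a model with a flat library. Satisfiability of constraints is NP-complete, and entailment is coNP-complete.*

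The verifier therefore terminates. For fixed $k$, each entailment has size polynomial in the program, since paths have linear length and each $U_k$ contains polynomially many expansions. The number of paths can be exponential.

Frame axioms relate two applications, whereas (S3) relates arbitrarily many. This is unavoidable.

**Theorem 6 (No bounded axiomatization).** *For every $n\ge3$, there are a valid constraint $B_n$ and an interpretation in which $B_n$ is false, although every valid constraint with fewer than $n$ applications is true in it under all valuations.*

Such constraints arise from programs. Let a method own exactly $n$ integer cells. For $j=1,\dots,n$, it writes $j$ to all of them and asserts `p()` separately from the $j$-th cell. It then writes $0$ to all of them and asserts `p()`. Our verifier discharges the last assertion even at cutoff 0, and (S1) and (S2) alone do not.

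## 6 Related Work

The closest work is that of Torek et al. [23], which builds on Zimmerman et al. [25] and on the designs of Gupta [10] and Mutlu [15]. We take from it the language, the form of the soundness theorems, and the use of valuations. Its chunk-based rules are closer to the implementation than ours, but it has no counterpart to Theorems 3, 5 and 6.

Snapshots for heap-dependent functions are due to Smans et al. [19], and Schwerhoff [17] develops them into function axioms for Silicon. Termination by a shrinking footprint also goes back to Smans et al. [18]. Bringolf [4] considers partial heaps as snapshots, and Eilers et al. [9] compare the completeness of several heap representations experimentally. Summers and Drossopoulou [20] study the equirecursive semantics that we use. Duck et al. [8] perform symbolic execution with decidable constraints on finite heaps. Theorem 5 adds unknown heap-dependent definitions to constraints of this kind.

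Guarded unrolling comes from Suter et al. [21], and Amin et al. [1] use bounded unrolling in Dafny. Uniquely determined footprints are central to frame logic [14]. Murali et al. [13] give procedures for it that eventually prove everything valid under all fixed points of the definitions, over possibly infinite heaps. Our guarantee is different. It describes exactly what a terminating verifier proves at each depth, and its counterexamples consist of finite heaps and executable definitions.

Dardinier et al. [6] mechanize soundness for a core of Viper without our two constructs. Tamil Kumaran et al. [22] mechanize symbolic execution with logical functions on values and a verified connection to SMT. Neither gives an optimality result for run-time checks.

The difference between (S2) and (S3) is the classical one between stability [3] and sequentiality [11]. Law (S3) adapts the coherence condition of Bucciarelli and Ehrhard [5] to footprints, and the interpretation in Theorem 6 is an $n$-ary variant of Berry's stable but non-sequential function. What we add is the use of these ideas to decide the theory of heap-dependent definitions and to obtain an optimal verifier.

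## 7 Future Work

Without location literals, a definition can reach cells only from its arguments, so more constraints are valid. Our verifier is sound for such programs, but it does not exploit this restriction. We do not know whether entailment over literal-free libraries is decidable.

We have not implemented the verifier, mechanized the proofs, or proved the gradual guarantee. Our notion of optimality also concerns only which checks remain. It does not measure their cost, and a residual $\mathsf{ok}$ check evaluates a whole application.

## 8 Conclusion

We have given a gradual verifier for unfolding expressions and pure functions whose soundness does not depend on those functions being correct or terminating. At each cutoff, its residual obligations are exactly those with a counterexample faithful to that depth. The verifier can compute them because, with location literals, the finite behaviors of heap-dependent definitions are exactly the sequential tables.

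## A Grammar

```
e   ::= l | x | op(e,...,e) | e.f | g(e,...,e)
      | unfolding p(e,...,e) in e | if e then e else e
φ   ::= e | acc(e.f) | p(e,...,e) | φ * φ | if e then φ else φ
φ~  ::= φ | ? * φ
cmd ::= x = e | x.f = e | x = alloc(S) | y = m(e,...,e) | assert φ~
      | if e then s else s | while e invariant φ~ do s
s   ::= a finite list of commands

predicate p(x,...,x) = φ~
function  g(x,...,x) requires φ~ ensures e  { e }
method    m(x,...,x) requires φ~ ensures φ~ { s }
```

A program consists of struct declarations, a library, methods and an entry statement. The types are integers, Booleans and struct references, with characters treated as integers. Each struct type has `null` and infinitely many locations. Every value has a literal $l$.

The operators are $+$, $-$, integer comparisons, negation and equality. The connectives `&&` and `||` abbreviate conditionals. The commands `fold` and `unfold` abbreviate `assert`.

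A program is *well-formed* if it is well-typed and satisfies the following conditions:

- Definitions and contracts mention only their parameters and, in postconditions, `result`.
- Methods do not assign to their parameters.

All other variables of a method or of the entry statement start at their default values.

## B Proofs

### B.1 Sequentiality

**Lemma 1.** *For every library $L$, the least fixed point $[\![L]\!]$ exists and each $[\![L]\!]_d(\cdot,\bar v)$ is sequential. The evaluation of a phrase under $[\![L]\!]$ in a fixed environment is also a sequential map of the heap.*

*Proof.* A successful evaluation makes finitely many queries, all of which have answers. It is unchanged when the interpretation is extended. So $I\mapsto L[I]$ is monotone and continuous, and its least fixed point is the union of its iterates from the nowhere-defined interpretation.

The following maps are sequential: the nowhere-defined map, each constant map $h\mapsto(v,\emptyset)$, and the read $h\mapsto(h(c),[c\mapsto h(c)])$, defined when $c\in h$.

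Sequential maps are also closed under sequencing. Let $A$ and all the maps $B_{v,F}$ be sequential. Put $C(h)=(u,F\cup F')$ when $A(h)=(v,F)$ and $B_{v,F}(h)=(u,F')$.

- (S1) holds because $F,F'\subseteq h$.
- For (S2), if $F\cup F'\subseteq h'$ then $F,F'\subseteq h'$. Apply (S2) to $A$ and then to $B_{v,F}$.
- For (S3), take heaps on which $C$ is defined and not constant. If $A$ is not constant on them, use the cell that (S3) gives for $A$. Otherwise they all use the same $B_{v,F}$, which is not constant on them, and we use its cell.

Suppose all the maps $I_d(\cdot,\bar v)$ are sequential. Each row of Figure 2 sequences subphrases, these maps, and the basic maps above. By induction on phrases, evaluation under $I$ is sequential, and hence so is each $L[I]_d(\cdot,\bar v)$.

Thus every iterate is sequential. The premises of each law involve finitely many answers, which are all present in one iterate. So the union is sequential as well. ∎

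**Lemma 2.** *The part taken by consuming a formula fits that formula.*

*Proof.* For an open formula the taken part is the whole heap. For a closed one it is the footprint $F$. By Lemma 1 and (S2), evaluation in $F$ succeeds with footprint $F$. ∎

### B.2 Entailment

Let $T$ be a finite nonempty set of answers. A *splitting tree* for $T$ is a leaf if $T$ has one member. Otherwise its root is labelled by a cell that belongs to all the footprints and does not have the same value in all of them. Its subtrees are splitting trees for the classes of $T$ with equal value at that cell. Such a tree has fewer than $|T|$ inner nodes.

The set $T$ satisfies (S3) if and only if it has a splitting tree. Given (S3), split repeatedly. Given a tree and a subset with at least two members, the lowest node above all of them supplies the required cell.

**Lemma 3 (Definability).** *Suppose finitely many pairs $(d,\bar v)$ are each given a finite sequential table. Then there is a flat library $L'$ with $[\![L']\!]_d(h,\bar v)=r$ for every entry $(h,r)$ of each table.*

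*Proof.* Fix a pair whose table has a nonempty set $T$ of answers, and take a splitting tree for $T$. Using location literals, we write cells as field expressions. For a node $u$, let $K_u$ be the set of labels of its proper ancestors. The footprints below $u$ all contain these cells and agree on them. In particular, the label of $u$ is not in $K_u$.

We define a formula $\Phi_u$ and, if $d$ is a function, an expression $E_u$. At a leaf $(v,F)$, let $E_u=v$. Let $\Phi_u$ be the separating conjunction of $\mathtt{acc}(c)*c\mathbin{\mathtt{==}}F(c)$ over the cells $c$ of $F$ outside $K_u$, or `true` if there are none. At an inner node with label $c$ and children $u_j$ for the values $z_j$, let

$$\Phi_u=\mathtt{acc}(c)*(\mathtt{if}\ c\mathbin{\mathtt{==}}z_1\ \mathtt{then}\ \Phi_{u_1}\ \mathtt{else}\ \cdots\ \mathtt{else}\ \mathtt{false}),$$
$$E_u=\mathtt{if}\ c\mathbin{\mathtt{==}}z_1\ \mathtt{then}\ E_{u_1}\ \mathtt{else}\ \cdots\ \mathtt{else}\ \mathit{default}.$$

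Let $h$ contain the cells of $K_u$ with their common values. We claim that $\Phi_u$ succeeds in $h$ if and only if $F\subseteq h$ for some answer $(v,F)$ below $u$. We claim further that in this case:

- that answer is unique;
- the value and footprint of $\Phi_u$ are both $F$ without the cells of $K_u$;
- $E_u$ evaluates to $v$ and reads only cells of $F$.

At a leaf this is immediate. At an inner node, suppose $c$ is absent from $h$ or its value is none of the $z_j$. Then $\Phi_u$ fails, and no footprint below $u$ is included in $h$. Otherwise $h(c)=z_j$, only footprints below $u_j$ can be included in $h$, and the induction hypothesis applies to $u_j$. The disjointness requirement holds because $c\in K_{u_j}$. This proves the claim.

Now define $d$ by a case distinction on its arguments. At each tuple treated above, use the root formula as the predicate body or function precondition, and the root expression as the function body. At all other tuples, use `false` and a default value. Every postcondition is `true`.

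By the claim, this library is flat, and $[\![L']\!]_d(h,\bar v)=(v,F)$ exactly when $(v,F)\in T$ and $F\subseteq h$. An entry with an answer is matched by (S1). For an entry $(h,\bot)$, (S2) shows that no footprint in $T$ is included in $h$, so the query is undefined. ∎

**Proof of Theorem 5.** The tables induced by a model are subsets of sequential tables by Lemma 1, so they are sequential. Conversely, given an assignment with sequential tables, take $L'$ from Lemma 3 and read $V$ off the variables. By induction on terms, $(L',V)$ induces the assignment.

For the complexity bound, assume that the constraint contains all three terms of each of its applications, and let $N$ be its size. Take a satisfying assignment with sequential tables. Collect the following cells in a set $C$:

1. the cell named by each lookup, membership or singleton subterm, if its location is non-null;
2. for each ordered pair of heap subterms, a cell that witnesses non-inclusion if inclusion fails, and a common cell if disjointness fails;
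3. the labels of a splitting tree for each table that has answers.

Then $|C|=O(N^2)$. Restrict every heap in the assignment, including the footprints in answers, to $C$. Leave all other values unchanged.

Restriction commutes with union, difference and conditionals. By (1) it preserves lookups, membership and singletons. By (2) it preserves both the truth and the falsity of inclusion and disjointness. The result is therefore a satisfying assignment.

Its tables are still sequential. Law (S1) is clear. An inclusion in the premise of (S2) held before the restriction, by (2), so the two answers were already equal. For (S3), answers that are not all equal after restriction were not all equal before. The lowest node above them supplies a cell, which survives by (3).

The restricted assignment has polynomially many scalar values. Locations are compared only for equality, so those other than null and the literals of the constraint can be renamed into a pool of polynomial size. A nondeterministic algorithm guesses:

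- the domains of the heaps, and all Boolean and location values;
- the order and equality relations among the integer values and $0$;
- the splitting trees.

These data decide, in polynomial time, all conditions except those for integer literals, addition and subtraction. Those conditions and the guessed order form a system of linear equations and inequalities over the integers. Solvability of such systems is in NP [16]. So satisfiability is in NP. It is NP-hard because constraints include propositional formulas. Finally, $b\models b'$ holds exactly when $b\wedge\neg b'$ is unsatisfiable. ∎

**Proof of Theorem 6.** Take distinct integer cells $c_1,\dots,c_n$ and a predicate name $p$ without parameters. For $0\le j\le n$, let $h_j$ have exactly these cells, all with value $j$, and let $a_j=p(h_j)$. Put
$$B_n=\Bigl(\bigwedge_{j=1}^n\bigl(\mathsf{ok}(a_j)\wedge c_j\notin\mathsf{fp}(a_j)\bigr)\Bigr)\Rightarrow\mathsf{ok}(a_0).$$
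In a model of the premise, the $n$ footprints have no common cell, so they are equal by (S3). This footprint is included in both $h_1$ and $h_2$, so it is empty. Law (S2) gives $\mathsf{ok}(a_0)$. Hence $B_n$ is valid.

For $1\le j\le n$, let $F_j$ be $h_j$ without $c_j$. Define $I_p(h)=(\bullet,F_j)$ if $F_j\subseteq h$, and leave everything else undefined. Since $n\ge3$, any two of the $F_j$ disagree at a common cell. So $I_p$ is well defined and satisfies (S1) and (S2). The constraint $B_n$ is false under $I$.

Any fewer than $n$ entries of $I_p$ also satisfy (S3). Indeed, some $F_m$ is missing from their answers, and $c_m$ belongs to every other $F_j$ with value $j$. So on a constraint with fewer than $n$ applications, $I$ and any valuation induce an assignment with sequential tables. By Theorem 5, a model induces the same assignment. If the constraint is valid, it is therefore true under $I$. ∎

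### B.3 Evaluation

**Lemma 4.** *Let $M=(L',V)$ and $\eta,\gamma\vdash X\Downarrow t;F;\Omega$. Evaluate $X$ under $[\![L']\!]$ in $M(\eta)$ and $M(\gamma)$.*

1. *The evaluation reaches requirement $i$ if and only if $M$ satisfies $\mathsf{reach}_i$. In that case the requirement is $o_i$ with its terms evaluated in $M$.*
2. *It succeeds if and only if $M$ satisfies $\mathsf{holds}(\Omega)$. Its value and footprint are then $M(t)$ and $M(F)$.*

*The same holds for expansions and for the tests of a frame.*

*Proof.* By induction on $X$. In a sequence of evaluations, a later one starts exactly when all earlier ones succeed. By the induction hypothesis, this happens exactly when $M$ satisfies all their constraints $\chi_j$. Their values and footprints are then those denoted by their terms. The phrase's own requirement, value and footprint are formed by the same operations on both sides. For a query, this is the definition of $\mathsf{ok}$, $\mathsf{val}$ and $\mathsf{fp}$ in $M$.

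Consider a conditional. If the evaluation of its condition fails, then $\mathsf{holds}(\Omega)$ and every later $\mathsf{reach}_i$ are false. Otherwise the added guard is true in the selected branch, so the induction hypothesis applies there unchanged. In the other branch it makes every $\chi_i$ true and every $\mathsf{reach}_i$ false. The $\mathsf{ite}$ terms select the correct value and footprint.

Expansions and tests are sequences of evaluations, so the first argument covers them. ∎

**Lemma 5.** *In the setting of Lemma 4, $M$ satisfies $U_k(\Omega)$ if and only if every query made by the evaluation is $k$-faithful for $L'$.*

*Proof.* By induction on $k$, the case $0$ being trivial. By Lemma 4, the queries made are the values of those applications $a$ with $o_i=\mathsf{ok}(a)$ and $\mathsf{reach}_i$ true. Apply Lemma 4 to the expansion of such an $a$. It shows that $\mathsf{Def}(a)$ expresses condition (1) of Definition 2, and that $\mathsf{Cert}(a)$ expresses condition (2). By the induction hypothesis, the remaining conjunct expresses condition (3). ∎

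**Lemma 6.** *Every certified function is total. Consequently, every query is $k$-faithful for $L$ for all $k$, and every model $(L,V)$ satisfies every $U_k(\Omega)$.*

*Proof.* Every $\mathsf{Def}(a)$ is true in every $(L,V)$, by Lemma 4 and the fixed-point equation. We prove totality group by group.

Consider the queries of functions in the current group whose precondition succeeds. If the precondition has footprint $F$ and the measure has value $\mu$, give the query the rank $(|F|,\max(\mu,0))$. Ranks are well-ordered lexicographically. We show by induction on rank that the query has an answer with footprint $F$.

Choose $V$ so that the application $a$ in (1) denotes the query. In $U_k^a(\Omega_a)$, each $\mathsf{Tot}(a')$ for an earlier group is true. Each conjunct $a'\prec a\Rightarrow\mathsf{Tot}(a')$ is also true: if $a'\prec a$ holds and the precondition of $a'$ succeeds, then $a'$ denotes a query of smaller rank.

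So $(L,V)$ satisfies the hypothesis of (1), and hence its conclusion. By Lemma 4 the expansion succeeds with footprint $F$. The fixed-point equation gives the required answer.

Conditions (1) and (2) of Definition 2 now hold for all queries when $L'=L$. Faithfulness follows by induction on $k$, and the last claim follows from Lemma 5. ∎

### B.4 Progress & Preservation

**Lemma 7.** *The verification forest is finite. Let $\Sigma$ be one of its states, with path condition $\pi$, and let $L'$ be a library. The following are equivalent for a frame $\Phi$.*

1. *A modular run under $L'$ reaches $\Phi$ along the path to $\Sigma$, making only $k$-faithful queries on the way.*
2. *Some model $M=(L',V)$ satisfies $\pi$ and has $M(\Sigma)=\Phi$.*

*Proof.* Let the weight of a statement be the sum of the weights of its commands. A conditional weighs one more than its two branches together. The commands $\mathsf{head}(W,w)$ and $W$ weigh two and three more than $s_W$, respectively. All other commands weigh one. Every modular step lowers the weight, so the forest is finite.

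We prove the equivalence by induction along the path. Let $\Sigma'$ be a successor of $\Sigma$, and consider the conjuncts added to $\pi$.

By Lemma 4, those other than the $U_k$ conjuncts say exactly three things: the tests of $M(\Sigma)$ succeed, they select the branch to $\Sigma'$, and the values of the fresh variables are permitted choices. The step with these choices then leads to $M(\Sigma')$. By Lemma 5, the $U_k$ conjuncts say exactly that the queries of this step are $k$-faithful.

Thus a model for $\Sigma'$ extends the run given by the induction hypothesis. Conversely, given a run to $\Sigma'$, take a model for its preceding frame and set the fresh variables to the choices of the last step. They do not occur in $\Sigma$ or $\pi$, so the result is a model for $\Sigma'$. The roots are handled by the same argument, with choices but no preceding tests. ∎

**Lemma 8.** *The running frame of every reachable dynamic state is reached by a modular run under $L$.*

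*Proof.* All heaps on a reachable stack, including the withheld ones, are pairwise disjoint. This is because a step only splits, merges or discards heaps, updates an owned cell, or adds cells that occur nowhere on the stack.

We use strong induction on the length of the execution. The initial frame starts a modular run. Steps for assignments, assertions, conditionals, allocation and $\mathsf{head}$ are themselves modular steps. Four cases remain.

*Call.* By Lemma 2, the callee's heap fits its precondition. Its frame therefore starts a modular run.

*Return.* The caller's frame just before the matching call is reached by a modular run, by induction. Its tests succeeded, and it has been suspended with heap $h^-$ since then. The callee's parameters still have the argument values. So by Lemma 2 the returned heap fits the postcondition for those arguments and the returned result. It is new, by disjointness. The modular step for the call, with this heap and result, gives the resumed frame.

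*Loop entry.* Choose the current values of the variables and the heap $h^+$. This heap fits the invariant by Lemma 2, and it is new by disjointness.

*End of an iteration.* Consider the step from $\mathsf{tail}(W,w);s$. The frame at $W;s$ that entered this execution of the loop is reached by a modular run, by induction, and its remainder was $w$. Since then, only variables assigned in $W$ have changed. Take the modular step from that frame, choosing the current values of these variables and the heap taken now. That heap fits the invariant by Lemma 2 and is new by disjointness. The step gives the required frame at $\mathsf{head}(W,w);s$. ∎

**Proof of Theorem 1.** Let $M=(L,V)$. The state can step exactly when its tests succeed; allocation is always possible because heaps are finite. By Lemma 4, the tests succeed exactly when $M$ satisfies every $\chi_i$. In that case $M$ satisfies the residual ones.

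Otherwise, let $i$ be least with $\chi_i$ false. By Lemma 4, the tests fail at requirement $i$. The model $M$ satisfies $\pi$ by assumption, $U_k(\Omega)$ by Lemma 6, and every $\chi_j$ with $j<i$. So the entailment in (2) fails, and $i\in\mathcal R(\Sigma)$. ∎

**Proof of Theorem 2.** By Lemma 8, the running frame is reached by a modular run under $L$. The starting point and branches of this run determine a state $\Sigma$ of the forest. Its queries are $k$-faithful by Lemma 6. Lemma 7 then gives the valuation. ∎

### B.5 Optimality

**Proof of Theorem 3.** By (2), $i\in\mathcal R(\Sigma)$ exactly when some model $M=(L',V)$ satisfies
$$\pi\ \wedge\ U_k(\Omega)\ \wedge\ \Bigl(\bigwedge_{j<i}\chi_j\wedge\neg\chi_i\Bigr).$$
By Lemma 7, the frames $M(\Sigma)$ for models of $\pi$ are exactly the frames reached along this path by runs under $L'$ with $k$-faithful queries. By Lemma 5, the second conjunct says that the queries in the tests of $M(\Sigma)$ are $k$-faithful. By Lemma 4, the third says that these tests fail at requirement $i$.

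Such a model therefore exists with library $L'$ exactly when a $k$-counterexample exists with library $L'$. By Theorem 5, if there is such a model then there is one with a flat library. ∎

**Proof of Corollary 4.** For (1), the paths and their obligations do not depend on $k$. By induction on $k$, a $(k+1)$-faithful query is $k$-faithful. Now apply Theorem 3.

For (2), all states are precise, so the program is accepted exactly when all residual sets are empty. Apply Theorems 1–3.

For (3), let the *height* of a name be the largest number of members in a chain starting from it. We show by induction on $j$ that a $j$-faithful query of a name of height at most $j$ has the same outcome in $[\![L']\!]$ and $[\![L]\!]$. For $j=0$ there are no such names.

For $j>0$, its expansion under $[\![L']\!]$ makes only $(j-1)$-faithful queries of names of height at most $j-1$. These have the same outcomes under $[\![L]\!]$, so the two expansions coincide. Condition (1) of Definition 2 and the fixed-point equation complete the induction.

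Hence the run of any $k$-counterexample is also a failing run under $L$. Conversely, a failing run under $L$ is a $k$-counterexample by Lemma 6. Theorem 3 gives the claim. ∎
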